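# On the commutation of the proximal mappings of the vector k-norms and other polyhedral gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal mappings of the $n$ vector $k$-norms on $\mathbb R^n$ commute with one another. Moreover, no two of these norms have a common wall, that is, an $(n-1)$-dimensional set on which both are nondifferentiable. We ask how far these two properties determine the $k$-norms. We show that a family of polyhedral gauges on $\mathbb R^n$ with both properties has at most $n$ members. For $n\ge 9$ there are exactly three such families with $n$ members, up to isometry, order, and positive factors. They come from the reflection groups $A_n$, $B_n$, and $D_n$, although no symmetry is assumed. In particular, for odd $n\ge9$ the vector $k$-norms are the only such family of $n$ norms. The bound nine is sharp: Gosset's polytope yields eight polyhedral norms on $\mathbb R^8$ that have both properties and are not the family of any reflection group.

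## 1. Introduction

For a finite convex function $f$ on a Euclidean space, let
$$P_f(x):=\operatorname*{argmin}_z\Big\{f(z)+\tfrac12\|z-x\|^2\Big\}$$
be its proximal mapping. Thus $z=P_f(x)$ if and only if $x-z\in\partial f(z)$. The vector $k$-norm $\|x\|_{(k)}$ is the sum of the $k$ largest absolute values of the entries of $x\in\mathbb R^n$. Applied to singular values, it gives the Ky Fan $k$-norm.

Wu, Ding, Sun, and Toh [11] computed the proximal mapping of the vector $k$-norm, found its directional derivative, and determined where it is differentiable. They treated one $k$ at a time and left nonnegative combinations of $k$-norms for later work. Fast algorithms for these combinations were then given in [2, 13]. The mappings for different $k$ are in fact closely related. If $f_k=\|\cdot\|_{(k)}$ and $f_t:=\sum_k t_kf_k$, then
$$P_{f_{s+t}}=P_{f_s}\circ P_{f_t},\qquad s,t\in\mathbb R^n_+ .\tag{1}$$
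In particular, the $n$ mappings commute. In this paper we ask which other norms behave in this way.

A *polyhedral gauge* is a maximum of finitely many linear functions that is positive away from the origin. The even ones are the polyhedral norms. By (1), all positive combinations of $k$-norms have commuting proximal mappings, so a count must exclude such repetitions. We say that two gauges on $\mathbb R^n$ have a *common wall* if both are nondifferentiable on a common set of dimension $n-1$. A family of polyhedral gauges is *admissible* if its proximal mappings commute pairwise and no two members have a common wall. We shall prove the following.

- An admissible family on $\mathbb R^n$ has at most $n$ members. If it has $n$ members, it satisfies (1).
- For $n\ge9$, there are exactly three admissible families with $n$ members, up to isometry, order, and positive factors. They are the vector $k$-norms, a variant of them in which the last two are modified by a sign, and the sums of the $k$ largest entries restricted to a hyperplane.
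- For $n=8$, there is an admissible family of eight norms that is not the family of any reflection group.

It follows that for $n\geq 9$ the Ky Fan norms are, up to order and factors, the only $n$ unitarily invariant norms on $\mathbb R^{n\times m}$, $n\le m$, whose gauge functions form an admissible family.

The closest work on proximal mappings is that of Yu [12], who gave a sufficient condition for $P_{f+g}=P_f\circ P_g$ and many examples. We use his argument to obtain (1), and we claim no novelty for (1) in the case of the $k$-norms. Our contribution is the converse. Negrinho and Martins [9] constructed regularizers from group orbits and related the weighted $k$-norms to signed permutations. There the group is given, whereas here it has to be found.

The closest geometric work is that of Manecke and Sanyal [8] on inscribed polytopes, whose adjacent vertices are mirror images. In our setting, being inscribed means that all gradients of a gauge have the same length. This is what we have to prove, and it can fail in dimension eight. Our use of Euler's formula to obtain a restriction on the dimension is in the spirit of the nonexistence theorems for hyperbolic reflection groups (cf. [10]).

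Section 2 introduces a class of colored fans, which we call frames. Section 3 identifies admissible families of $n$ gauges with positive frames and gives examples. Section 4 contains the classification, and section 5 lists what remains open.

**Notation.** We write $[n]:=\{1,\dots,n\}$ and assume $n\ge2$. The vector $|x|^\downarrow$ lists the $|x_i|$ in nonincreasing order, and $s_{(k)}(x)$ is the sum of the $k$ largest entries of $x$. Fans are finite, and their full-dimensional cones are called *chambers*. The *precision* of a Gaussian variable or vector is the inverse of its variance or covariance matrix.

## 2. Preliminaries

We use two standard facts about a complete fan. The chambers containing a given face are connected to one another through facets containing that face. Their projections onto the orthogonal complement of the face form a complete fan.

**Definition 2.1.** A *frame* of rank $n$ is a complete simplicial fan in an $n$-dimensional Euclidean space, with a nonzero vector (a *vertex*) chosen on each ray and a *color* in $[n]$ assigned to each vertex, such that:

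- every chamber $C$ has exactly one vertex $a_i(C)$ of each color $i$;
- for $i\ne j$, the number $g_{ij}:=\langle a_i(C),a_j(C)\rangle$ does not depend on $C$.

The frame is *positive* if all $g_{ij}>0$.

Let $G(C)$ be the Gram matrix of the vertices of $C$, and let $M(C):=G(C)^{-1}$. Only the diagonal entries $\delta_i(C):=\|a_i(C)\|^2$ of $G(C)$ depend on $C$. The *diagram* $\Gamma(C)$ is the graph on $[n]$ in which $ij$ is an edge if $M_{ij}(C)\neq0$. We may *rescale* a color, that is, multiply all its vertices by one positive number, without changing any diagram.

Let $I\subseteq[n]$ be nonempty, and call the colors outside $I$ *frozen*. Take the chambers that share with $C$ its vertices of frozen colors, and project them onto the orthogonal complement of these vertices. The result is the *$I$-residue* of $C$. Its Gram matrices are the Schur complements $(M_{II})^{-1}$, which differ from $G_{II}$ by a constant matrix. Hence the residue is a frame, and its diagrams are the subgraphs induced on $I$. We identify its chambers with the corresponding chambers of the original frame.

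An $\{i,j\}$-residue is called a *polygon*. The angle $\theta_{ij}$ of one of its chambers satisfies
$$\cos\theta_{ij}=\frac{-M_{ij}}{\sqrt{M_{ii}M_{jj}}}=\frac{c}{\sqrt{(\delta_i-c_i)(\delta_j-c_j)}},\tag{2}$$
where $c,c_i,c_j$ are constant on the polygon.

**Lemma 2.1.** *Let $C$ be a chamber of a frame, and let $i,j,l$ denote distinct colors.*

(a) *We have $M_{ij}\le0$. If $ij$ is not an edge of $\Gamma(C)$, the $\{i,j\}$-polygon of $C$ has four chambers. Otherwise it has $2\nu\ge6$ chambers, and $\cos\theta_{ij}\ge1/2$ in at least one of them.*

(b) *The $I$-residue of $C$ is positive if and only if $I$ is connected in $\Gamma(C)$.*

(c) *We have $\delta_ig_{jl}\ge g_{ij}g_{il}$, with equality if and only if $j$ and $l$ lie in different components of $\Gamma(C)-i$.*

(d) *A frame of rank three has a chamber whose diagram is not a triangle.*

*Proof.* The colors alternate around a polygon, so it has an even number of chambers, at least four. By (2), its angles are all obtuse, all right, or all acute. They add up to $2\pi$, which gives (a).

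The inverse of a positive definite matrix with nonpositive off-diagonal entries is nonnegative. By the Neumann series, an entry of the inverse is positive exactly when its indices are connected in the graph of the matrix. Applying this to $M_{II}$ gives (b). Taking $I=[n]\setminus\{i\}$ gives (c), which is the known path product inequality (cf. [6]).

By Euler's formula, a triangulation of the 2-sphere has a vertex of degree less than six. Thus (d) follows from (a). $\square$

If $ij$ is an edge and $\delta_i,\delta_j$ are constant on the polygon, we call the polygon *regular*. Its angles are then all equal to $\pi/\nu$ with $\nu\ge3$, so that
$$\cos^2\theta_{ij}\in\{\tfrac14,\tfrac12\}\cup(\tfrac35,1).\tag{3}$$

Let $W$ be an irreducible finite reflection group of rank $n$, and let $\omega_1,\dots,\omega_n$ generate one of its chambers. Giving color $i$ to the orbit $W\omega_i$ produces a positive frame. We call it a *reflection frame*.

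**Lemma 2.2.** *A positive frame in which every $\delta_i$ is constant is a reflection frame.*

*Proof.* All dihedral angles of a chamber $C$ have the form $\pi/\nu$ with integers $\nu\ge2$. Hence the reflections in its facets generate a finite group $W$ with fundamental chamber $C$ [5, sections 5.3, 5.13, and 6.4]. This group is irreducible because $\Gamma(C)$ is connected. Adjacent chambers have equal Gram matrices, so they are mirror images, together with their vertices. By connectivity, every chamber has the form $wC$ with vertices $wa_i(C)$, where $w\in W$. $\square$

## 3. Commuting proximal mappings

In this section we show that admissible families of $n$ gauges correspond to positive frames of rank $n$.

### 3.1. From gauges to frames

**Proposition 3.1.** *Let $f_1,\dots,f_N$ be an admissible family on $\mathbb R^n$. Then $N\le n$. If $N=n$, there is a positive frame such that*
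$$f_i(x)=\langle a_i(C),x\rangle\qquad\text{for every chamber } C \text{ and every } x\in C.\tag{4}$$

*Proof.* Take the common refinement of the fans of linearity domains of the $f_i$. Its cones are pointed, since the $f_i$ are positive away from the origin. Let $a_i(C)\neq0$ be the gradient of $f_i$ on a chamber $C$. Across a facet $F=C\cap C'$ exactly one of the gradients changes, because there are no common walls. If it is the $i$th, we say that $i$ *owns* $F$.

Let $i$ own $F$, and let $j\neq i$. We claim that $b:=a_j(C)$ lies in $\operatorname{span}F$. Put $u:=(a_i(C)+a_i(C'))/2$. Choose $z$ in the relative interior of $F$, and scale it up until $z-b$ and $z+u-b$ are interior to $C\cup C'$. Then
$$P_{f_i}(z+u)=z,\qquad P_{f_j}(z)=z-b,\qquad P_{f_j}(z+u)=z+u-b .$$
Commutation gives $P_{f_i}(z+u-b)=z-b$, that is, $u\in\partial f_i(z-b)$. Since $u$ is neither $a_i(C)$ nor $a_i(C')$, we obtain $z-b\in F$. This proves the claim.

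Because $C$ is pointed, its facet hyperplanes meet only at the origin. Hence for each $j$ some facet $F_j$ has $a_j(C)\notin\operatorname{span}F_j$. By the claim, $j$ owns $F_j$, and $\operatorname{span}F_j$ contains all the other gradients. So the gradients are linearly independent, and $N\le n$.

Suppose that $N=n$. A facet owned by $j$ spans the same hyperplane as the $a_i(C)$ with $i\neq j$. Hence $C$ has exactly $n$ facets and is generated by vectors $\varepsilon_ja_j(C)$ with $\varepsilon_j=\pm1$. From $0<f_j(\varepsilon_ja_j)=\varepsilon_j\|a_j\|^2$ we get $\varepsilon_j=1$.

Crossing the facet owned by $i$ changes only $a_i$, and changes it by a vector orthogonal to that facet. By connectivity, each ray therefore has a well-defined vertex and color, and the products $\langle a_i,a_j\rangle$, $i\neq j$, are constant. They are positive because they equal $f_i(a_j)$. $\square$

### 3.2. From frames to gauges

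**Proposition 3.2.** *For every positive frame, (4) defines an admissible family that satisfies (1).*

*Proof.* Let $C'$ be the chamber across the facet of $C$ opposite $a_i(C)$. The vector $a_i(C)-a_i(C')$ is nonzero, is orthogonal to this facet, and points to the side of $C$. The other vertices of $C$ and $C'$ agree. Hence each function in (4) is well defined, continuous, and convex across every facet. It is therefore convex. It is positive away from the origin because $G(C)$ has positive entries. The walls of $f_i$ are the facets opposite the vertices of color $i$, so there are no common walls.

Let $z=P_{f_s}(y)$. We claim that every chamber containing $y$ contains $z$. This is clear if $z=0$. Otherwise let $v$ be a vertex of the smallest face containing $z$, and let $i$ be its color. The union $N_v$ of the chambers with vertex $v$ is the convex cone $\{x: f_i(x)=\langle v,x\rangle\}$, and $z$ is interior to it.

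The vector $y-z\in\partial f_s(z)$ is a convex combination of the vectors $\sum_js_ja_j(C)$ with $C\ni z$. These all lie in $N_v$. Thus $y$ is interior to $N_v$, and every chamber containing $y$ has the vertex $v$. This proves the claim.

The claim gives $\partial f_t(y)\subseteq\partial f_t(z)$, which is Yu's condition [12]. If $y=P_{f_t}(x)$, then
$$x-z=(x-y)+(y-z)\in\partial f_t(z)+\partial f_s(z).$$
This proves (1), and hence commutation. $\square$

### 3.3. Examples

The family of a reflection frame is $f_i(x)=\max_{w\in W}\langle w\omega_i,x\rangle$. The three infinite series of groups give the following admissible families.

- $A_n$: the functions $s_{(1)},\dots,s_{(n)}$ on the hyperplane $\{x\in\mathbb R^{n+1}:\sum_ix_i=0\}$.
- $B_n$: the norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(n)}$.
- $D_n$, $n\ge4$: the norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(n-2)}$ and the two functions $\|x\|_{(n-1)}\pm\operatorname{sign}(x_1\cdots x_n)\,|x|^\downarrow_n$.

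In low dimensions there are others.

**Proposition 3.3.** *There is an admissible family of eight norms on $\mathbb R^8$ in which one norm has gradients of two different lengths. It is therefore not the family of a reflection frame.*

*Proof.* Let $Q$ be Gosset's polytope $4_{21}$, the convex hull of the roots of $E_8$ [4, section 11.8]. It is centrally symmetric, and its vertices and edges have length $\sqrt2$. Its facets are regular simplices and regular cross-polytopes, and both kinds occur. All its faces of dimension at most six are regular simplices.

The centroid $c_F$ of a proper face $F$ is its circumcenter, and so it is the projection of the origin onto the affine hull of $F$. Thus $\langle c_F,c_{F'}\rangle=\|c_{F'}\|^2$ whenever $F\subset F'$. For $\dim F'\le6$, this number depends only on $\dim F'$.

Take the fan over the barycentric subdivision of the boundary of $Q$, colored by dimension. Use the vertex $c_F$ if $\dim F\le6$, and $c_F/\|c_F\|^2$ if $F$ is a facet. This is a centrally symmetric positive frame, so Proposition 3.2 gives an admissible family of norms. The gradients of the last norm are the vertices assigned to the facets. They have two lengths, since $\|c_F\|^2=9/8$ for a simplex facet and $\|c_F\|^2=1$ for a cross-polytope facet. $\square$

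*Remark* 3.1. Every combinatorial type of 3-polytope has a realization with the origin in its interior and all edges tangent to the unit sphere [14, Theorem 4.13]. Its vertices, the points of tangency, and the poles of its facets form a frame with all $g_{ij}=1$. So there are infinitely many essentially different admissible triples on $\mathbb R^3$.

## 4. The classification for $n\ge9$

### 4.1. The main theorem

The classification rests on the following proposition, which is proved in subsections 4.2–4.5.

**Proposition 4.1.** *In a positive frame of rank nine, every $\delta_i$ is constant.*

**Theorem 4.1.** *Let $n\ge9$. A family of $n$ polyhedral gauges on $\mathbb R^n$ is admissible if and only if, up to a linear isometry, order, and positive factors, it is one of the families $A_n$, $B_n$, $D_n$. If $n$ is odd, the only admissible family of $n$ norms, up to the same changes, is that of the vector $k$-norms.*

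*Proof.* Sufficiency follows from Proposition 3.2. For necessity, take the frame of Proposition 3.1. Given a chamber $C$ and a color $i$, choose a set $I\ni i$ of nine colors that is connected in $\Gamma(C)$. Proposition 4.1, applied to the $I$-residue, shows that $\delta_i$ does not change across the facet opposite $a_i(C)$. Hence all $\delta_i$ are constant, and Lemma 2.2 applies.

The irreducible finite reflection groups of rank at least nine are $A_n$, $B_n$, and $D_n$ [5, Chapter 2]. Finally, $s_{(1)}$ is not even, and for odd $n$ neither are the last two members of $D_n$. $\square$

**Corollary 4.1.** *Let $9\le n\le m$, and let $\sigma(X)$ be the vector of singular values of $X\in\mathbb R^{n\times m}$. Let $f_1,\dots,f_n$ be polyhedral norms on $\mathbb R^n$ that are invariant under signed permutations, no two having a common wall. The proximal mappings of the norms $f_i\circ\sigma$ commute pairwise if and only if these norms are, up to order and positive factors, the $n$ Ky Fan norms.*

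*Proof.* For orthogonal $U,V$, the mapping $P_{f_i\circ\sigma}$ sends $U[\operatorname{Diag}x\ \ 0]V^T$ to $U[\operatorname{Diag}P_{f_i}(x)\ \ 0]V^T$ (cf. [11, section 1]). So the matrix mappings commute exactly when the vector mappings do. This gives sufficiency.

For necessity, Theorem 4.1 gives a reflection frame whose group $W$ has order at most $2^nn!$. A signed permutation preserves each $f_i$, so it maps the colored vertices of a chamber $C$ to those of some chamber $wC$. It therefore equals $w$. Hence $W$ is the group of signed permutations, and the $f_i$ are multiples of the $k$-norms. $\square$

### 4.2. The tree structure of a positive frame

We first show that the numbers $g_{ij}$ are governed by a tree.

**Lemma 4.1.** *In a positive frame of rank four, the least of the three numbers $g_{12}g_{34}$, $g_{13}g_{24}$, $g_{14}g_{23}$ occurs at least twice. Moreover, every diagram that contains a 4-cycle is complete.*

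*Proof.* Suppose that $g_{13}g_{24}$ is strictly the least. Rescale the colors so that
$$g_{13}=g_{24}=1,\qquad g_{12}=g_{34}=A>1,\qquad g_{14}=g_{23}=B>1 .$$
The double transpositions of the colors preserve these values. The transposition $(2\,4)$ exchanges $A$ and $B$. Put $\alpha:=\sqrt{A^2-1}$ and $\beta:=\sqrt{B^2-1}$, and write $\delta_i=AB+\alpha\beta y_i$. By Lemma 2.1(c), $y_i\ge0$.

Let $[ijl\,|\,i'j'l']$ denote the minor of $G$ with the indicated rows and columns. Expansion gives
$$[124\,|\,324]=\alpha^2\beta^2(y_2y_4-1),\qquad [134\,|\,234]=\alpha^2\beta E,$$
where $E:=A\beta(1+y_3y_4)+B\alpha(y_3+y_4)>0$. These minors have the signs of $\cos\theta_{13}$ and $\cos\theta_{12}$, respectively. By symmetry, $12$, $23$, $34$, $14$ are edges of every diagram. Also $y_2y_4\ge1$, with equality exactly when $13$ is not an edge, and likewise for $y_1y_3$ and $24$.

The minor $[134\,|\,134]$ increases with $y_1$, and at $y_1=1/y_3$ it equals $\alpha\beta(A\beta/y_3+B\alpha)E$. The analogous statement holds for $[234\,|\,234]$ at $y_2=1/y_4$. Therefore
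$$\cos^2\theta_{12}=\frac{[134\,|\,234]^2}{[134\,|\,134]\,[234\,|\,234]}\le\frac{\alpha^2}{(A\beta/y_3+B\alpha)(A\beta/y_4+B\alpha)} .$$
The right side is constant on each $\{1,2\}$-polygon, so it is at least $1/4$ by Lemma 2.1(a). If some chamber has $y_3y_4\le1$, the Cauchy–Schwarz inequality now gives $A\beta+B\alpha\le2\alpha$. Similarly, a chamber with $y_2y_3\le1$ gives $A\beta+B\alpha\le2\beta$.

Regard $y$ as a function on the vertices, and let $y_*$ be its least value. By Lemma 2.1(d), applied to the residue obtained by freezing one vertex, every vertex shares a chamber with a vertex having the reciprocal value of $y$. Hence $y\le1/y_*$ everywhere. By symmetry we may assume that a chamber has $y_3=y_*$. That chamber satisfies both $y_3y_4\le1$ and $y_2y_3\le1$. Adding the two resulting inequalities gives $A\beta+B\alpha\le\alpha+\beta$, a contradiction.

For the second assertion, suppose that $12,23,34,14$ are edges and $13$ is not. The first row of $MG=I$ gives $g_{1l}=c_2G_{2l}+c_4G_{4l}$ for $l\ne1$, with $c_2,c_4>0$. By Lemma 2.1(c),
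$$g_{12}g_{34}-g_{13}g_{24}=c_2(\delta_2g_{34}-g_{23}g_{24})>0,$$
$$g_{14}g_{23}-g_{13}g_{24}=c_4(\delta_4g_{23}-g_{34}g_{24})>0 .$$
This contradicts the first assertion. $\square$

It is convenient to describe Schur complements as conditional covariances. We use Gaussian trees observed with independent noise, a model familiar in statistics (cf. [7]).

**Definition 4.1.** A *model* of a frame consists of a tree $\mathcal T$, a node $p(i)$ for each color $i$, and a centered Gaussian vector $Z$ indexed by the nodes, subject to two conditions.

- The precision $T$ of $Z$ has negative entries on the edges of $\mathcal T$ and zeros in all other off-diagonal positions.
- After a fixed rescaling of the colors, each $G(C)$ is the covariance matrix of
$$X_i=Z_{p(i)}+\xi_i,\qquad i\in[n],$$
where the $\xi_i$ are centered Gaussian variables, independent of each other and of $Z$, with precisions $w_i(C)\in(0,\infty]$.

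Let $k_p$ be the number of colors at $p$. The model is *reduced* if $\deg p+k_p\ge3$ for all nodes $p$. The *weight* of an edge $pq$ is $x_{pq}:=T_{pq}^2/(T_{pp}T_{qq})$.

The numbers $w_i$ and $\delta_i$ determine each other. If $w_i(C)=\infty$, so that $X_i=Z_{p(i)}$, we say that the color $i$ and the node $p(i)$ are *pinned* in $C$. Since $G(C)$ is nonsingular, at most one color at each node is pinned.

The Gram matrices of a residue are the conditional covariances given the frozen $X_i$. Conditioning on an unpinned $X_i$ adds $w_i$ to $T_{p(i)p(i)}$. Conditioning on a pinned $X_i$ deletes the row and column $p(i)$. Nodes that carry only frozen colors can then be eliminated by a Schur complement.

In particular, $\cos\theta_{ij}$ is the correlation of $X_i$ and $X_j$ given all the other $X_l$. It follows that
$$\begin{gathered}ij\text{ is an edge of }\Gamma(C)\text{ if and only if no third color pins}\\ \text{a node of the path from }p(i)\text{ to }p(j),\text{ ends included.}\end{gathered}\tag{5}$$

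**Proposition 4.2.** *Every positive frame of rank $n\ge3$ has a reduced model.*

*Proof.* Let $1,2,3,4$ be an induced path in $\Gamma(C)$. Lemma 2.1(c) shows that, on the residue of these four colors, $\delta_2$ and $\delta_3$ are smallest at $C$. By (2) and Lemma 2.1(a), $\cos\theta_{23}(C)\ge1/2$.

No cycle can have cosine at least $1/2$ on all its edges. Otherwise the vector with entries $M_{ii}^{-1/2}$ on the cycle and zeros elsewhere would contradict the positive definiteness of $M$. So no diagram has an induced cycle of length at least five. By Lemma 4.1, every 4-cycle induces a complete graph. These two properties imply that every block (maximal connected subgraph without a cut vertex) is complete [1].

A block contains at most two cut vertices of the diagram. Indeed, three would form a triangle in which each edge is the middle edge of an induced path on four vertices.

Choose $C$ so that $\Gamma(C)$ has as many cut vertices as possible. Suppose that a block contains three vertices that are not cut vertices. By Lemma 2.1(b) and (d), their residue contains a chamber $C'$ in whose diagram they induce a path. The middle vertex of this path is a cut vertex of $\Gamma(C')$. The old cut vertices remain cut vertices by Lemma 2.1(c), since their $\delta_i$ are unchanged. This contradicts the choice of $C$. Hence every block of $\Gamma(C)$ has at most four vertices.

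At this chamber put $D_{ij}:=-\log\big(G_{ij}/\sqrt{\delta_i\delta_j}\big)$. By Lemma 2.1(c), $D$ is a metric that is additive across cut vertices. A metric is realized by distances in a tree if and only if, for any four points, the largest of the three sums $D_{ij}+D_{lr}$ over their pairings occurs at least twice [3]. This holds on blocks with at most three vertices.

Let $J=\{1,2,3,4\}$ be a block. Each component of $\Gamma(C)-J$ is attached to only one vertex of $J$. Hence the Schur complement $(G_{JJ})^{-1}$ differs from $M_{JJ}$ only on the diagonal. For both $H=G_{JJ}$ and $H=(M_{JJ})^{-1}$, Jacobi's identity therefore gives
$$H_{12}H_{34}-H_{13}H_{24}=(M_{12}M_{34}-M_{13}M_{24})\det H,$$
and similarly for the other pairings. Lemma 4.1, applied to the $J$-residue, shows that $D$ is a tree metric on $J$.

Glue the trees of the blocks at the cut vertices. This realizes $D$ in a tree with positive edge lengths, in which the colors are distinct nodes and all other nodes have degree at least three. Delete the leaves, and assign each deleted color to its neighbor. The remaining tree $\mathcal T$ satisfies $\deg p+k_p\ge3$. After rescaling the colors, we have
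$$g_{ij}=R_{p(i)p(j)},\qquad R_{pq}:=e^{-\operatorname{dist}(p,q)}.$$

The matrix $R$ is the covariance of the Gaussian vector obtained by rooting $\mathcal T$, taking a standard normal variable at the root, and setting $Z_q=R_{pq}Z_p+\sqrt{1-R_{pq}^2}\,\eta_q$ for each child $q$ of $p$, with independent standard normal $\eta_q$. Its precision has the required sign pattern.

Finally, for each $i$ there are two other colors $j,l$ such that $p(i)$ lies on the path from $p(j)$ to $p(l)$. Lemma 2.1(c) then gives $\delta_i\ge1$ in every chamber. We take $w_i:=1/(\delta_i-1)$. $\square$

### 4.3. The shape of the tree

**Lemma 4.2.** *In a reduced model every node $r$ carries a color. From any chamber one can reach a chamber in which $r$ is pinned by changing only vertices whose colors are at $r$ or at its neighbors.*

*Proof.* Suppose that $r$ is not pinned. Call each color at $r$ and each component of $\mathcal T-r$ a *direction*. There are at least three directions, and each contains a color. Choose one color from each of three directions. In a component, choose it at a colored node nearest to $r$, and choose the pinned color if that node is pinned.

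No frozen color pins a node of the subtree joining these three colors, so their residue is positive. By Lemma 2.1(d) and (5), it contains a chamber in which one of them pins a node on the path between the other two. That node must be $r$. Thus every node carries a color, and consequently the three chosen colors are at $r$ or at its neighbors. $\square$

**Lemma 4.3.** *Suppose that a frame of rank $K\ge2$ has a model with a single node, of precision $\tau$. Then $K\le4$, and some chamber has $w_i\ge\tau/(5-K)$ for all $i$.*

*Proof.* Choose a chamber that maximizes $w:=\min_iw_i$ and, subject to this, has the fewest colors attaining the minimum. Note that $w<\infty$. Let $i$ attain the minimum, and let $j$ have the largest $w_j$ among the other colors. Put
$$s:=\tau+\sum_{l\ne i,j}w_l<\infty .$$
On the $\{i,j\}$-polygon we have $\cos^2\theta_{ij}=(1+s/w_i)^{-1}(1+s/w_j)^{-1}$. By Lemma 2.1(a), one of its chambers has $w_i,w_j\ge s/3$. The choice of the original chamber forces $w\ge s/3$. Since $s\ge\tau+(K-2)w$, we obtain $(5-K)w\ge\tau$. $\square$

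**Proposition 4.3.** *In a reduced model, $k_p\le4$ for every node, and every edge satisfies*
$$x_{pq}\ge\frac4{(5-k_p)(5-k_q)} .\tag{6}$$
*If the rank is nine, then $\mathcal T$ is a path with one color at each inner node. Either it has seven nodes and two colors at each end, or it has six nodes, with two colors at one end and three at the other.*

*Proof.* The neighbors of $p$ are pairwise nonadjacent, so Lemma 4.2 allows us to pin all of them in turn. The residue of the colors at $p$ then has a single-node model of precision $T_{pp}$. By Lemma 4.3, $k_p\le4$, and we can move within this residue until $k_p-1$ unpinned colors at $p$ have total noise precision
$$w\ge(k_p-1)T_{pp}/(5-k_p).$$
For $k_p=1$ this is trivial. Let $i$ be the remaining color at $p$.

Next pin the neighbors of $q$ other than $p$. This does not affect $p$ or its other neighbors. Consider the residue formed by $i$ and the colors at $q$. In it, the squared correlation of $Z_p$ and $Z_q$ is
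$$\rho^2=\frac{T_{pq}^2}{(T_{pp}+w)T_{qq}}\le\frac{5-k_p}{4}\,x_{pq}.$$
Here $Z_p$ is a positive multiple of $Z_q$ plus an independent variable. After rescaling $i$, the residue thus has a model with the single node $q$ and $k_q+1$ colors. By Lemma 4.3, in some chamber the squared correlation of $X_i$ and $Z_q$ is at least $1/(5-k_q)$. It is also at most $\rho^2$. This proves (6).

Attach $k_p-1$ new leaves to each node $p$. We obtain a tree $\Delta$ on $n$ nodes, whose nonleaves are exactly the nodes of $\mathcal T$. Let $A_\Delta$ be its adjacency matrix. Eliminate the leaves from $I-A_\Delta/2$ and normalize the diagonal to one. The squared entries on the edges are then the right sides of (6).

A positive definite matrix with nonpositive off-diagonal entries stays positive definite when these entries are moved toward zero. Comparison with $T$ therefore shows that $I-A_\Delta/2$ is positive definite. Hence $\Delta$ is a Dynkin diagram of type $A$, $D$, or $E$ [5, section 2.7]. For $n=9$ it is $A_9$ or $D_9$. $\square$

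### 4.4. Three lemmas on short paths

The next lemmas restrict the ways in which a color can fail to be pinned. The models in them need not be reduced.

**Lemma 4.4.** *Suppose that a frame of rank three has a model on the path $1,2,3$, with color $j$ at node $j$ and weights $x:=x_{12}$ and $y:=x_{23}$. If color $2$ is unpinned in some chamber, then $x+2y\ge1$ and $2x+y\ge1$.*

*Proof.* Let $F$ be the number of chambers and $n_j$ the number of vertices of color $j$. By (5) and Lemma 2.1(a), the vertices of colors $1$ and $3$ have degree at least six. So does at least one vertex of color $2$. Thus $F\ge6n_1$, $F\ge6n_3$, and $F\ge4n_2+2$. Euler's formula $n_1+n_2+n_3=2+F/2$ gives
$$n_3\ge\frac52+\frac F{12}\ge\frac52+\frac{n_3}2,$$
so $n_3\ge5$.

Rescale the colors so that all $g_{ij}=1$. Then all $\delta_j\ge1$ by Lemma 2.1(c). Moreover, $1/\delta_3$ is the squared correlation of $X_3$ and $Z_2$. It is at most the squared correlation of $Z_3$ and $Z_2$, so
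$$\delta_3\ge(1-x)/y>1 .$$

For a vertex $v$ of color $3$, the set $\{z:\langle v,z\rangle>\|z\|\}$ is an open circular cone about $v$ with half-angle $\arccos(1/\|v\|)$. In any chamber with vertex $v$, a point $z=sa_1+ta_2$ of the opposite facet satisfies $\langle v,z\rangle=s+t\le\|z\|$. Hence this cone lies in the union of the chambers with vertex $v$. The cones of distinct vertices of color $3$ are therefore disjoint.

Among five vectors in $\mathbb R^3$, two have a nonnegative inner product. One of the corresponding cones has half-angle at most $\pi/4$, so its vertex satisfies $\|v\|^2\le2$. Thus $(1-x)/y\le2$. The other inequality follows by symmetry. $\square$

**Lemma 4.5.** *Suppose that in a positive frame of rank two, one color has constant $\delta$ and every chamber satisfies*
$$\cos^2\theta=1-\frac{1+\mu}{1+\kappa},$$
*where $\mu>-1$ is fixed and $\kappa\in\{0,1\}$ may depend on the chamber. If $\kappa=0$ occurs, then $\mu\le-1/8$.*

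*Proof.* Positivity gives $\mu<0$. Let $\alpha<\beta$ be the acute angles with $\cos^2\alpha=(1-\mu)/2$ and $\cos^2\beta=-\mu$. By (2), the two chambers at a vertex of the other color have equal angles. Hence $a\alpha+b\beta=\pi$ for some integers $a\ge0$ and $b\ge1$ with $a+b\ge3$.

Suppose that $\mu>-1/8$. Then $\alpha>\alpha_0:=\arccos(3/4)$ and $\beta>\beta_0:=\arccos(1/\sqrt8)$. We have $\alpha_0+2\beta_0=\pi$ and $2\alpha_0>\beta_0$. Thus $a\alpha+b\beta>\pi$ if $b\ge2$ or $a\ge3$. In the remaining case $(a,b)=(2,1)$, the sum is less than $\pi$, because $\alpha<\pi/4$ and $\beta<\pi/2$. $\square$

**Lemma 4.6.** *Let either $r=4$ and $\lambda>0$, or $r=6$ and $\lambda>-1/7$. Suppose that a frame of rank $r$ has a model on the path $1,\dots,r$, with color $j$ at node $j$. Suppose also that $T$ has diagonal $(1+\lambda,2,\dots,2)$ and entries $-1$ on the edges. If color $1$ is the only unpinned color in a chamber $C$, then $w_1(C)=-\lambda\ge1/9$. In particular, no such chamber exists if $\lambda>0$.*

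*Proof.* Put $S(t):=t/(1+t)$ and $S(\infty):=1$. For any chamber define
$$\lambda_0:=\lambda,\qquad\lambda_j:=S(\lambda_{j-1}+w_j),\quad 1\le j<r .$$
After conditioning on $X_1,\dots,X_j$ and eliminating the first $j$ nodes, the diagonal entry at node $j+1$ is $1+\lambda_j$. We have $\lambda_j\le1$, with equality exactly when $j$ is pinned. Also $\lambda_1>-1/6$ and $\lambda_2>-1/5$, even if some of the $w_i$ are replaced by zero.

Let $2\le j\le r-1$, and suppose that $j+1=r$ or that $j+2$ is pinned. The $\{j-1,j,j+1\}$-residue has weights $1/(2+2\lambda_{j-2})$ and $1/4$. Lemma 4.4 gives
$$\lambda_{j-2}>0\quad\Longrightarrow\quad j\text{ is pinned}.\tag{7}$$

We claim that colors $2$ and $3$ are pinned throughout the $\{1,2,3\}$-residue of $C$.

*Case 1: $r=4$.* Here $\lambda_0,\lambda_1>0$, so the claim follows from (7).

*Case 2: $r=6$.* Suppose that $j\in\{2,3\}$ is unpinned in a chamber of this residue. By (5) and Lemma 2.1(a), its $\{j-1,j+1\}$-polygon contains a chamber $C'$ with $\cos^2\theta_{j-1,j+1}\ge1/4$. The colors $j+2,\dots,6$ are pinned in $C'$.

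Evaluate all quantities at $C'$, and put $\varphi:=1+S$ and $\bar\lambda:=S(\lambda_{j-2})$. Then $-1/5<\bar\lambda\le\lambda_{j-1}$. Given all the $X_l$ except $X_{j-1}$ and $X_{j+1}$, the variable $Z_{j+1}$ has precision $\varphi(\bar\lambda+w_j)$. Its conditional squared correlation with $X_{j-1}$ is at least $\cos^2\theta_{j-1,j+1}\geq 1/4$. Conditioning also on $X_{j-1}$ raises its precision to $\varphi(\lambda_{j-1}+w_j)$. Hence
$$\frac43\le\frac{\varphi(\lambda_{j-1}+w_j)}{\varphi(\bar\lambda+w_j)}\le\frac{\varphi(\lambda_{j-1})}{\varphi(\bar\lambda)}<\frac43\,\varphi(\lambda_{j-1}).$$
The middle inequality holds because $\log\varphi$ is concave on $(-1/2,\infty)$. The last holds because $\varphi(-1/5)=3/4$. It follows that $\lambda_{j-1}>0$, and so $0<\lambda_j<1$.

By (7), both $j+1$ and $j+2$ are pinned throughout the $\{j+1,j+2\}$-polygon of $C'$. This polygon is thus regular, with
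$$\cos^2\theta_{j+1,j+2}=\frac1{2+2\lambda_j}\in\Big(\frac14,\frac12\Big).$$
This contradicts (3) and proves the claim.

By the claim, each $\{2,3\}$-polygon in the $\{1,2,3\}$-residue is regular. Its squared cosine is $1/(2+2\lambda_1)<3/5$, so (3) gives $\lambda_1\in\{0,1\}$ throughout the residue. At $C$ we have $\lambda_1<1$. Hence $\lambda_1=0$ there, that is, $w_1(C)=-\lambda$.

On the $\{1,2\}$-polygon of $C$,
$$\cos^2\theta_{12}=1-\frac{1+S(\lambda)}{1+\lambda_1}.$$
Lemma 4.5 gives $S(\lambda)\le-1/8$, that is, $\lambda\le-1/9$. $\square$

### 4.5. Frames of rank nine

*Proof of Proposition 4.1.* Take a reduced model. By Proposition 4.3, its tree is a path $1,\dots,h$ with $h\in\{6,7\}$. Name the color at each inner node after that node. Call a chamber *tight* if all nodes are pinned. We show that tight chambers exist and that no $w_i$ changes across any of their facets.

*Step 1: the inner nodes.* Consider any reduced model on a path, and call an edge inner if it joins two inner nodes. By (6), the two end edges have weight at least $1/3$, and the others have weight at least $1/4$.

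Normalize $T$ to have unit diagonal, and eliminate the nodes one by one from either end. The first inner node receives a pivot of at most $2/3$. So does every later inner node, since $1-\frac14\cdot\frac32\le\frac23$. Eliminating from both ends and using positive definiteness, we obtain
$$\begin{gathered}x<\tfrac49\quad\text{for the weight of an inner edge},\\ x+y<\tfrac23\quad\text{for the weights of two consecutive inner edges}.\end{gathered}\tag{8}$$

Let $C$ be a chamber in which both end nodes are pinned. One exists by Lemma 4.2. If we freeze some unpinned inner colors and eliminate their nodes, the residue again has a reduced model on a path. Hence (8) applies to it.

For $3\le j\le h-2$, freeze all unpinned inner colors other than $j-1,j,j+1$. In the shortened path these three nodes are inner, and their outer neighbors are pinned. By (8), the two weights of their residue add up to less than $2/3$. Lemma 4.4 shows that $j$ is pinned.

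This holds in every chamber with pinned ends, so the $\{3,4\}$-polygon of $C$ is regular. Freeze those of the colors $2$ and $h-1$ that are unpinned in $C$. Then $\cos^2\theta_{34}$ is the weight of the edge $34$ in the shortened path. By (3) and (8), it equals $1/4$. If $2$ were unpinned, its elimination would make this weight strictly larger than $x_{34}\ge1/4$. So $2$ is pinned, and by symmetry so is $h-1$.

Thus every chamber with pinned ends is tight. The polygons of the inner edges through a tight chamber are therefore regular. By (3) and (8), all inner edges have weight $1/4$.

*Step 2: normalization.* We can now rescale the $Z_j$, together with the colors, so that
$$z^TTz=\gamma z_1^2+\sum_{j=1}^{h-1}(z_j-z_{j+1})^2+\gamma'z_h^2 .$$
By (6), $\gamma'\le1/2$, and $\gamma'\le0$ if $k_h=3$. Testing positive definiteness with $z_j=h+2-j$ gives $\gamma>-1/(h+1)$. Testing it with $z_j=1$ gives $\gamma+\gamma'>0$. Whichever end is numbered $1$, we are in one of the following cases.

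*Case 1:* $h=7$, $k_1=2$, and $\gamma>-1/8$.

*Case 2:* $h=6$, $k_1=2$, and $\gamma>0$.

*Case 3:* $h=6$, $k_1=3$, and $\gamma>-1/7$.

For a tight chamber $C$, put $\kappa(C):=\gamma+\sum_lw_l(C)$, where the sum is over the unpinned colors at node $1$. In Steps 3 and 4 we show that the pinned color at node $1$ stays pinned across every facet of $C$, and that $\kappa(C)=1$. We carry out both steps first in Cases 1 and 2, and then in Case 3.

*Step 3: the pinned color at the end.* Let $C$ be tight. Cross the facet opposite the vertex whose color pins node $1$, and call the new chamber $C'$. Suppose that this color is unpinned in $C'$. Then all colors at node $1$ are unpinned in $C'$, while the other nodes are still pinned.

Let $l$ be any color at node $1$. Consider the residue of $C'$ formed by $l$ and the pinned colors at the nodes $2,\dots,r$, where $r=4$ in Case 2 and $r=6$ otherwise. It satisfies the hypotheses of Lemma 4.6 with
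$$\lambda=\gamma+\sum_{p(i)=1,\ i\ne l}w_i(C') .$$
Indeed, in Cases 1 and 2 the last diagonal entry is $2$ because node $r+1$ is pinned. In Case 3 it is $2$ because the other end falls under Case 2, where $\kappa=1$ has already been shown.

Lemma 4.6 gives $w_l(C')=-\lambda\ge1/9$ for each such $l$. Hence
$$\gamma=-\sum_{p(l)=1}w_l(C')\le-\frac29,$$
which is impossible in all three cases.

*Step 4: the unpinned colors at the end.* Let $i$ be the color that pins node $1$ in a tight chamber. By Steps 1 and 3, its $\{i,2\}$-polygon consists of tight chambers and is regular. Its squared cosine is $1/(2+2\kappa)<7/12$. By (3), $\kappa\in\{0,1\}$ in every tight chamber.

Suppose that $\kappa(C)=0$, and let $l$ be an unpinned color at node $1$. By Step 3, the $\{l,i\}$-polygon of $C$ consists of tight chambers in which $i$ is pinned. On it,
$$\cos^2\theta_{li}=1-\frac{1+\mu}{1+\kappa},\qquad\mu:=-w_l(C).$$
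Here $1+\mu>0$, since it is the precision of $Z_1$ given the frozen variables. Lemma 4.5 gives $w_l(C)\ge1/8$. Summing over $l$, we obtain $\gamma\le-(k_1-1)/8$. This is again impossible in all three cases. Hence $\kappa=1$ in every tight chamber.

These conclusions hold at both ends. Together with Step 1, they show that crossing a facet of a tight chamber leads to a tight chamber with the same pinned colors. A crossing changes at most one $w_l$. For an unpinned end color, the equation $\kappa=1$ shows that it does not change. By connectivity, all $w_l$, and hence all $\delta_l$, are constant. $\square$

## 5. Conclusions

For $n\ge9$, commutation of the proximal mappings of $n$ polyhedral gauges without common walls forces the symmetry of a reflection group. The vector $k$-norms are one of only three such families, and the threshold nine cannot be lowered. We have not settled the following related questions.

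(i) We do not have a complete list of admissible families of $n$ gauges for $n\le8$. Proposition 4.2 and inequality (6) hold in every rank $n\ge3$ and restrict the possibilities.

(ii) We have not classified admissible families with fewer than $n$ members. Their chambers need not be generated by the gradients.

(iii) Corollary 4.1 assumes unitary invariance and polyhedral gauge functions. We do not know whether the Ky Fan norms have a similar characterization without these assumptions.
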